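# SECOND-ORDER SUFFICIENT CONDITIONS HOLD FOR ALMOST EVERY HÖLDER SOURCE IN OPTIMAL CONTROL OF NON-SMOOTH, SEMILINEAR HEAT EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems, with or without box constraints, for a semilinear heat equation on a smooth domain in two or three dimensions. The nonlinearity is monotone and merely locally Lipschitz continuous. For almost every source term, in the sense of prevalence in a Hölder space of any exponent $\alpha\in(0,1)$, we prove the following. There are only finitely many stationary controls, the reduced objective has a second-order Taylor expansion at each of them, and every local minimizer satisfies the classical second-order sufficient condition and quadratic growth. No sign condition on the adjoint state and no hypothesis on the level sets of the state is imposed. The global minimizer is unique, and the projected gradient method, started at zero with a small constant step, converges linearly to a stationary control. Roughness of the source is essential: for the max-nonlinearity, differentiability at the global minimizers fails on an open set of $C^2$ sources and bounded targets.

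**Key words.** Optimal control of PDEs, non-smooth optimization, second-order sufficient conditions, prevalence, regularization by noise

**AMS subject classifications.** 49K20, 49K40, 35K58, 60H50

## 1. Introduction

In this paper we ask whether second-order sufficient conditions (SSC) are typically *satisfied* by the local minimizers of

$$
\left.\begin{aligned}
\min_{u\in L^r(0,T;L^2(\Omega))}\quad&\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\nu2\|u\|_{L^2(Q)}^2\\
\text{s.t.}\quad&\dot y-\Delta y+f(y)=u+g\ \text{ in }Q:=(0,T)\times\Omega,\\
&y=0\ \text{ on }(0,T)\times\partial\Omega,\quad y(0)=0,\quad u_a\le u\le u_b.
\end{aligned}\right\}\tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is smooth and bounded, $g$ is a given source, and the bounds may be infinite; see Assumption 2.1. The function $f$ is monotone and locally Lipschitz continuous. Its kinks may be dense, and it need not be directionally differentiable.

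For directionally differentiable $f$ and unconstrained controls, Meyer and Susu [17] derived strong stationarity conditions. Betz [2] proved SSC which require, besides positivity of a Hessian, that the kinks are convex or concave and that the adjoint state has a prescribed sign wherever the state is close to a kink. Such a "safety distance" also appears in [3, 14]. No-gap conditions are known for elliptic problems. Nhu [18] treats $f=\max\{0,\cdot\}$, assuming differentiability of the objective at the given control and the bound $|\{0<|\bar y|<\varepsilon\}|\le C\varepsilon$. Clason, Nhu and Rösch [7, 8] treat quasilinear equations and compute the curvature term under geometric hypotheses on a level set of the state. These results formulate conditions on an unknown solution, and leave open whether the conditions are usually met. In [2, Sec. 5] they are verified for a special class of data. For smooth problems, generic nondegeneracy follows from Sard-type theorems [19, 20], which need the very derivatives that (P) lacks.

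We show that, for almost every $\alpha$-Hölder source with $0<\alpha<1$, no hypothesis on the solution is needed. There are two main results.

* There is one prevalent set of sources, independent of $f$, $y_d$, $\nu$ and the bounds, for which the reduced objective has a second-order Taylor expansion at every local minimizer and every stationary control (Theorems 3.2 and 4.5).
* For fixed $f$, $y_d$, $\nu$ and bounds, and for almost every source, there are finitely many stationary controls and one global minimizer. At each stationary control, local optimality, the second-order necessary condition, the SSC and quadratic growth are equivalent (Theorem 5.3).

The idea that a generic rough perturbation regularizes an irregular nonlinearity comes from the work of Catellier and Gubinelli [5] and Galeati and Gubinelli [10] on ODEs. Irregularity that survives smoother perturbations is studied in [11]. Our states are continuously differentiable, so the regularization cannot come from their oscillations. It comes instead from integration by parts across their level sets, and the obstruction is the set where $\nabla y$ is small. The main difficulty is that the optimal control depends on the whole source and may profit from flattening the state at a kink. We therefore prove a bound on this set which holds simultaneously for *all* controls that are smoother than the source. In two dimensions, integration by parts in space falls just short, and we also integrate by parts in time.

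The paper is organized as follows. Section 2 contains the assumptions and the first-order theory. Section 3 shows that almost every source prevents flat states. Section 4 establishes the Taylor expansion, and Section 5 the generic validity of SSC. Section 6 shows that smooth perturbations of the data do not, in general, remove the non-differentiability.

**Notation.** We write $\|\cdot\|_m$ for the norm of $L^m(Q)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Q)$. We set
$$d:=n+2,\qquad L:=\partial_t-\Delta,\qquad L^*:=-\partial_t-\Delta .$$
The symbol $\nabla$ denotes the spatial gradient. The distance between points $z=(t,x)$ and $z'=(t',x')$ is $\max\{|t-t'|^{1/2},|x-x'|_\infty\}$. For non-integer $\gamma$, $C^\gamma$ is the parabolic Hölder space on $\bar Q$ of order $\gamma$ in space and $\gamma/2$ in time [15], with norm $|\cdot|_\gamma$. For $\gamma\in(0,1)$,
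$$X^\gamma:=\{g\in C^\gamma: g=0\text{ on }\{0\}\times\partial\Omega\}$$
is the subspace defined by the usual compatibility condition. The letter $C$ denotes a generic constant.

## 2. Standing assumptions and preliminary results

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain of class $C^3$.
2. $f:\mathbb R\to\mathbb R$ is nondecreasing and locally Lipschitz continuous, with $f(0)=0$.
3. $\nu>0$, $y_d\in L^\infty(Q)$ and $4/(4-n)<r<\infty$.
4. The constants $u_a<u_b$ satisfy $-\infty\le u_a\le0\le u_b\le\infty$.
5. $\alpha\in(0,1)$ is fixed and $g\in X^\alpha$.

The following notion of "almost every" goes back to [6, 13].

**Definition 2.2.** A universally measurable set $\mathcal G\subset X^\alpha$ is *prevalent* if there is a random variable $\Xi$, with values in a compact subset of $X^\alpha$, such that $\Pr(g+\Xi\in\mathcal G)=1$ for every $g\in X^\alpha$.

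Prevalent sets are dense. In finite dimensions, prevalence means full Lebesgue measure.

We fix some exponents. Let $\beta:=(1+\alpha)/2$, $\theta:=1-\alpha$, and
$$s:=2-\alpha\theta/8\quad(n=2),\qquad s:=5/2+\theta/4\quad(n=3).$$
Then $s<n$, and we can choose $\mu$ and a finite $q>d$ with
$$\alpha(s+\theta)<\mu<\min\{d/2,\,d-s\},\qquad \varepsilon_1:=2-4\mu/d-d/q>0.\tag{2.1}$$
Indeed, $\alpha(s+\theta)<\alpha(3-\alpha)<2$ if $n=2$, and $s+\alpha(s+\theta)<5-\theta$ if $n=3$. We use the spaces $\mathbb U:=L^r(0,T;L^2(\Omega))$ and
$$
\begin{aligned}
\mathbb W&:=\{\eta\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0):\eta(0)=0\},\qquad\|\eta\|_{\mathbb W}:=\|L\eta\|,\\
\mathbb P&:=\{p\in W^{1,q}(0,T;L^q)\cap L^q(0,T;W^{2,q}\cap W^{1,q}_0):p(T)=0\}.
\end{aligned}
$$

We recall standard linear theory; see [15, Chs. II–IV].

**(L1)** For measurable $0\le\chi\le M$, the operators $L+\chi:\mathbb W\to L^2(Q)$ and $L^*+\chi:\mathbb P\to L^q(Q)$ are isomorphisms, and their inverses are bounded in terms of $M$. Moreover, $|(L+\chi)^{-1}h|\le L^{-1}|h|$, and likewise for $L^*$.

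**(L2)** The $L^2$-norms of $\eta,\dot\eta,\nabla^2\eta$ control $\eta$ in $L^{10}$ and $\nabla\eta$ in $L^{10/3}$, both on $Q$ and on boxes. For $n=2$ they control $\eta$ in every $L^m$, $m<\infty$. The embedding $\mathbb W\hookrightarrow L^2(Q)$ is compact. Further, $\mathbb P\hookrightarrow C^{2-d/q}\cap X^\beta$.

**(L3)** $L^{-1}$ is bounded from $\mathbb U$ to $L^\infty(Q)$, from $L^\infty(Q)$ to $C^{2-d/q}\cap X^\beta$, and from $X^\gamma$ to $C^{2+\gamma}$. Also, $(L^*)^{-1}$ is bounded from $L^{10}(Q)$ to $L^\infty(Q)$.

For $w\in\mathbb U$, the equation $Ly+f(y)=w$ has a unique solution $S(w)\in\mathbb W\cap L^\infty(Q)$. By (L1),
$$|S(w)-S(w')|\le L^{-1}|w-w'|,\qquad S(0)=0.\tag{2.2}$$
We put
$$j(w):=\tfrac12\|S(w)-y_d\|^2,\qquad J_g(u):=j(u+g)+\tfrac\nu2\|u\|^2.$$
The admissible set is denoted by $U_{ad}\subset\mathbb U$, and local optimality refers to the norm of $\mathbb U$. The pointwise projection onto $[u_a,u_b]$ is denoted by $\mathsf P$.

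Whenever the states under consideration are uniformly bounded, we modify $f$ outside a large interval so that $0\le f'\le M$. With a standard mollifier $\varrho$, let
$$f_k:=f*\varrho_{1/k}-(f*\varrho_{1/k})(0).$$
Then $0\le f_k'\le M$. The associated solution operators satisfy $\|S_k(w)-S(w)\|_\infty\le C/k$, by (L1).

Consider the system
$$y=S(u+g),\qquad L^*p+\chi p=y-y_d,\qquad u=\mathsf P(-p/\nu),\tag{2.3}$$
where $p\in\mathbb P$ and $0\le\chi\in L^\infty(Q)$.

**Definition 2.3.** A control $u$ is *stationary* if (2.3) holds with $\chi=f'(y)$ a.e. on the set where this derivative exists.

Strongly stationary controls in the sense of [2, 17] have this property.

**Lemma 2.4.**

1. *Every local minimizer satisfies (2.3) for some $p$ and $\chi$.*
2. *Every solution of (2.3) satisfies $u\in X^\beta$ and $\|u\|_\infty+\|y\|_\infty\le C$, where $C$ is independent of $\chi,u_a,u_b$.*
3. *Problem (P) has a global minimizer.*

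*Proof.* 1. We use the usual smoothing argument, cf. [17]. Let $\bar u$ minimize $J_g$ on $U':=\{u\in U_{ad}:|u-\bar u|\le\varepsilon\}$. Let $u_k$ minimize on $U'$ the objective formed with $f_k$, plus $\frac12\|u-\bar u\|^2$. The smoothed objectives converge uniformly on $U'$, so $u_k\to\bar u$ in $L^2(Q)$. With $y_k:=S_k(u_k+g)$ and $p_k:=(L^*+f_k'(y_k))^{-1}(y_k-y_d)$, we have
$$(p_k+\nu u_k+u_k-\bar u,\,u-u_k)\ge0\qquad\forall u\in U'.$$
Along a subsequence, $f_k'(y_k)\rightharpoonup^*\chi$, and $p_k\to p$ uniformly and weakly in $\mathbb P$. Passing to the limit gives (2.3).

2. By (L2) and $\mathsf P(0)=0$ we have $u\in X^\beta$. We test the state equation with $y$ and the adjoint equation with $-u$, which is a nondecreasing function of $p$ vanishing at $p=0$. Adding the results gives
$$\|\nabla y\|^2+\nu\|\nabla u\|^2\le(g,y)+(y_d,u),$$
so $\|u\|\le C$. From (L1)–(L3) we obtain
$$\|p\|_\infty\le C(1+\|y\|_{10})\le C(1+\|u+g\|).\tag{2.4}$$
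Now use $|u|\le|p|/\nu$ and (2.2).

3. We argue as in [4]. Under the additional constraint $|u|\le k$, a minimizer exists by weak compactness. By the first two assertions it is bounded independently of $k$, so the minimal value is independent of $k$ for large $k$. Bounded controls are $L^2$-dense in $U_{ad}$, and $J_g$ is $L^2$-continuous by (2.2). ∎

## 3. Non-flatness of the state for almost every source

A *dyadic cube* of size $\rho=2^{-j}$, $j\ge0$, is a set
$$\mathfrak q=\rho^2[k_0,k_0+1)\times\prod_{i=1}^n\rho[k_i,k_i+1),\qquad k_i\in\mathbb Z.$$
It has diameter $\rho$ and volume $\rho^d$. Its open $2\rho$-neighborhood is denoted by $\mathfrak q^*$. By translating and rescaling one fixed smooth function, we obtain cut-offs $0\le\varphi_{\mathfrak q}\le1$ which equal one on $\mathfrak q$ and have compact support in its open $\rho$-neighborhood.

We call $\mathfrak q\subset Q$ *admissible* if its distance from $\partial Q$ is at least $10\rho$. The maximal admissible cubes are the *Whitney cubes*. They partition $Q$. If $D$ is a Whitney cube of size $\ell=\ell_D$, then all points of $D^*$ have distance between $8\ell$ and $C\ell$ from $\partial Q$. Hence the sets $D^*$ have bounded overlap, and each meets a bounded number of Whitney cubes, all of size comparable to $\ell$.

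**Definition 3.1.** For $K\in\mathbb N$, let $\mathcal Y_K$ consist of all $y\in\mathbb W\cap C^{2+\alpha}$ with $|y|_{2+\alpha}\le K$ and
$$\int_{D\cap\{|\nabla y|<\ell_D\delta\}}\big(|\dot y|+\delta^{\alpha/4}\big)^{-\theta}\le K\,\ell_D^{\,d-\mu}\,\delta^s\tag{3.1}$$
for all Whitney cubes $D$ and all $\delta>0$. Let $\mathcal R$ consist of all $g\in X^\alpha$ with the following property: for every $N$ there is $K$ such that
$$L^{-1}(g+v)\in\mathcal Y_K\qquad\text{for all }v\in X^\beta\text{ with }|v|_\beta\le N.$$

By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathcal Y_K$ is compact in $C(\bar Q)$. On $\mathcal Y_K$, uniform convergence implies that of $\dot y,\nabla y,\nabla^2y$. It follows that $\mathcal R$ is a Borel set. It depends only on $Q$ and the fixed exponents, and
$$\mathcal R+X^\beta=\mathcal R.\tag{3.2}$$

**Theorem 3.2.** *There is a random function $G$ such that $LG$ takes values in a compact subset of $X^\alpha$ and $\Pr(g+LG\in\mathcal R)=1$ for every $g\in X^\alpha$. In particular, $\mathcal R$ is prevalent.*

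*Proof.* **(i) Construction.** We choose $a\in(\alpha,\beta)$ and $0<\hat\vartheta<\vartheta<1$ such that, with $\sigma:=(1+a)s+a\theta$,
$$\vartheta(1+\beta)>1+a,\quad \vartheta(s+\mu)>\sigma,\quad(1-\vartheta)d>(1-\hat\vartheta)\sigma,\quad\hat\vartheta a<\vartheta\alpha.\tag{3.3}$$
To do so, note that by (2.1) the first three inequalities hold for $a=\alpha$ and $\hat\vartheta=\vartheta$ close to one. Then decrease $\hat\vartheta$ slightly, and finally increase $a$ slightly.

For each admissible cube $\mathfrak q$, let $\xi_{\mathfrak q}$ be uniformly distributed in the unit ball of $\mathbb R^n$, and $\tau_{\mathfrak q}$ in $[-1,1]$, all independently. With $\rho_{\mathfrak q}$ the size and $(t_{\mathfrak q},x_{\mathfrak q})$ the center of $\mathfrak q$, set
$$G:=\sum_{\mathfrak q}\varphi_{\mathfrak q}\,\big(\rho_{\mathfrak q}^{1+a}\,\xi_{\mathfrak q}\cdot(x-x_{\mathfrak q})+\rho_{\mathfrak q}^{a}\,\tau_{\mathfrak q}\,(t-t_{\mathfrak q})\big).$$
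The cubes of size $2^{-j}$ contribute a function in $C_c^\infty(Q)$ whose $C^{2+\alpha}$-norm is at most $C2^{-j(a-\alpha)}$. Thus $LG\in X^\alpha$ depends continuously on the coefficients, which range over a compact product space.

Fix $g\in X^\alpha$ and put $Y:=L^{-1}g+G$. Define
$$F_\rho[y]:=\mathbf 1_{\{|\nabla y|\le\rho^{1+a}\}}\,(|\dot y|+\rho^a)^{-\theta}.$$
If $\rho\le\rho'$, $|\nabla y_1(z_1)-\nabla y_2(z_2)|\le(\rho')^{1+a}$ and $|\dot y_1(z_1)-\dot y_2(z_2)|\le(\rho')^a$, then
$$F_\rho[y_1](z_1)\le3(\rho'/\rho)^{a\theta}F_{2\rho'}[y_2](z_2).\tag{3.4}$$
Below, $\rho=2^{-j}$, $R:=2^{-\lfloor\vartheta j\rfloor}$ and $\hat R:=2^{-\lfloor\hat\vartheta j\rfloor}$. A dyadic number $\kappa\in(0,1)$, depending only on the exponents, will be fixed in step (v).

**(ii) One generation of coefficients.** Let $\mathfrak Q$ be an admissible cube of size $R$. Let $P=ct+b\cdot x+x^\top Ax$ have coefficients in $\rho^2\mathbb Z\cap[-j,j]$, and put $W:=Y+P$. We claim that, with probability at least $1-2^{n+1}e^{-j^2}$,
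$$\int_{\mathfrak Q}F_{\kappa\rho}[W]\le C_0\kappa^{(1+a)n}\int_{\mathfrak Q}F_{4\rho}[W]+\frac{C_0j^2}{\kappa}\max_{\mathfrak q}\int_{\mathfrak q}F_{4\rho}[W].\tag{3.5}$$
Here $\mathfrak q$ runs through the subcubes of $\mathfrak Q$ of size $\rho$, and $C_0$ depends only on $n$ and $\theta$.

Split these subcubes into $2^{n+1}$ classes according to the parities of their indices. Within a class, $\varphi_{\mathfrak q}$ vanishes on every other cube. Fix a class and condition on all coefficients outside it. Then the variables $X_{\mathfrak q}:=\int_{\mathfrak q}F_{\kappa\rho}[W]$ of this class are independent. The numbers $Z_{\mathfrak q}:=\int_{\mathfrak q}F_{2\rho}[W^{\mathfrak q}]$ are fixed, where $W^{\mathfrak q}$ is $W$ without the term belonging to $\mathfrak q$.

On $\mathfrak q$, that term adds $\rho^{1+a}\xi_{\mathfrak q}$ to the gradient and $\rho^a\tau_{\mathfrak q}$ to the time derivative. For $v\in\mathbb R^n$ and $\lambda\in\mathbb R$ we have, since $\theta<1$,
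$$
\begin{aligned}
\Pr\big(|v+\rho^{1+a}\xi_{\mathfrak q}|\le(\kappa\rho)^{1+a}\big)&\le\kappa^{(1+a)n}\,\mathbf 1_{\{|v|\le(2\rho)^{1+a}\}},\\
\mathbb E\,|\lambda+\rho^a\tau_{\mathfrak q}|^{-\theta}&\le C\big(|\lambda|+(2\rho)^a\big)^{-\theta}.
\end{aligned}
$$
Together with (3.4), this gives
$$\mathbb EX_{\mathfrak q}\le C\kappa^{(1+a)n}Z_{\mathfrak q},\qquad X_{\mathfrak q}\le\frac3\kappa Z_{\mathfrak q},\qquad Z_{\mathfrak q}\le3\int_{\mathfrak q}F_{4\rho}[W].$$
Independent variables with values in $[0,B]$ satisfy $\mathbb E\exp(\sum X_{\mathfrak q}/B)\le\exp(2\sum\mathbb EX_{\mathfrak q}/B)$. Hence
$$\Pr\Big(\sum X_{\mathfrak q}>2\sum\mathbb EX_{\mathfrak q}+Bj^2\Big)\le e^{-j^2}.$$
Taking $B=3\kappa^{-1}\max Z_{\mathfrak q}$ and summing over the classes proves the claim.

There are at most $C2^{Cj}$ pairs $(\mathfrak Q,P)$. By the Borel–Cantelli lemma, almost surely (3.5) holds for all these pairs and all large $j$. We fix such a realization. The rest of the proof is deterministic.

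**(iii) Smoother perturbations.** Let $y=Y+\psi$, where $\psi=L^{-1}v$ with $v\in X^\beta$, $|v|_\beta\le N$. From now on, "large $j$" may depend on $N$, but not on $v$. By (L3) and Taylor's formula, for large $j$ and each $\mathfrak Q$ there is a polynomial $P$ as above with
$$|\nabla(\psi-P)|\le C(NR^{1+\beta}+\rho^2),\qquad|\partial_t(\psi-P)|\le C(NR^\beta+\rho^2)\quad\text{on }\mathfrak Q.$$
The first inequality in (3.3) also implies $\vartheta\beta>a$. For large $j$, the two errors are therefore at most $(\kappa\rho/2)^{1+a}$ and $(\kappa\rho/2)^a$. Thus (3.4) and (3.5) yield
$$\int_{\mathfrak Q}F_{\kappa\rho/2}[y]\le9C_0\kappa^{(1+a)n}\int_{\mathfrak Q}F_{8\rho}[y]+\frac{9C_0j^2}\kappa\max_{\mathfrak q}\int_{\mathfrak q}F_{8\rho}[y].\tag{3.6}$$

**(iv) A single subcube.** Let $E:=\{z\in\mathfrak q:|\nabla y(z)|\le(8\rho)^{1+a}\}$, and suppose $z_0\in E$. The dilation
$$\Theta(t,x):=\big(t_0+(R/\rho)^2(t-t_0),\ x_0+(R/\rho)(x-x_0)\big)$$
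maps $\mathfrak q$ into $\mathfrak Q^*$ and has Jacobian $(R/\rho)^d$. Let $z\in E$. Since $y$ is bounded in $C^{2+\alpha}$, Taylor's formula for $\nabla y$ gives $|\nabla^2y(z_0)(x-x_0)|\le C\rho^{1+\alpha}$. A second application gives
$$|\nabla y(\Theta z)|\le CR^{1+\alpha},\qquad|\dot y(\Theta z)-\dot y(z)|\le CR^\alpha.$$
By the last inequality in (3.3), for large $j$ we may apply (3.4) to the points $z$ and $\Theta z$ with $\rho'=\hat R$. Changing variables, we obtain
$$\int_{\mathfrak q}F_{8\rho}[y]\le3(\hat R/\rho)^{a\theta}(\rho/R)^d\int_{\mathfrak Q^*}F_{2\hat R}[y].\tag{3.7}$$

**(v) Iteration.** For dyadic $\rho\le1$ set
$$\mathfrak m(\rho):=\rho^{-(1+a)s}\sup_D\ \ell_D^{\,s+\mu-d}\int_DF_\rho[y].$$
Trivially $\mathfrak m(\rho)\le\rho^{-\sigma}$. A Whitney cube with $\ell_D<R$ contributes at most $R^{s+\mu}(\kappa\rho/2)^{-\sigma}$ to $\mathfrak m(\kappa\rho/2)$. By (3.3), this is at most one for large $j$. If $\ell_D\ge R$, we insert (3.7) in (3.6) and sum over $\mathfrak Q\subset D$. The sets $\mathfrak Q^*\subset D^*$ have bounded overlap, so
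$$\mathfrak m(\kappa\rho/2)\le C_1\kappa^{(1+a)(n-s)}\mathfrak m(8\rho)+C_\kappa\, j^2(\hat R/\rho)^\sigma(\rho/R)^d\,\mathfrak m(2\hat R)+1,$$
where $C_1=9\cdot16^{(1+a)s}C_0$. Since $s<n$, we can fix $\kappa$ so that the first coefficient is at most $1/4$. By (3.3), the second is at most $1/4$ for large $j$. Induction on $j$ now bounds $\mathfrak m$ at all dyadic scales, uniformly for $|v|_\beta\le N$.

Given $D$ and $\delta\le1$, choose a dyadic $\rho\le1$ with $\ell_D\delta\le\rho^{1+a}<4\ell_D\delta$. Then $\rho^a\le2\delta^{\alpha/4}$, and the bound on $\mathfrak m(\rho)$ gives (3.1). For $\delta>1$, (3.1) is trivial. Since $y=L^{-1}(g+LG+v)$, the proof is complete. ∎

## 4. Second-order differentiability of the reduced objective

We first show that $f'(y)$ is well defined for $y\in\mathcal Y_K$. Constants in this section may depend on $K$.

**Lemma 4.1.** *For $y\in\mathcal Y_K$, the function $f$ is differentiable at $y(z)$ for a.e. $z\in Q$. For every $m<\infty$,*
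$$\sup_{y\in\mathcal Y_K}\|f_k'(y)-f'(y)\|_m\to0.$$

*Proof.* Let $\varepsilon>0$. Finitely many Whitney cubes cover $Q$ up to measure $\varepsilon/2$. By (3.1), there is $\delta>0$, independent of $y$, such that $\{|\nabla y|<\delta\}$ has measure at most $\varepsilon/2$ in their union. Subdivide them into cubes of a fixed size on which $\nabla y$ oscillates by at most $\delta/(2n)$. If such a cube meets $\{|\nabla y|\ge\delta\}$, then one partial derivative has modulus at least $\delta/(2n)$ throughout it. Substitution in that variable yields
$$\int_Q|b(y)|\le\varepsilon\sup|b|+C_\varepsilon\|b\|_{L^1(-K,K)}$$
for bounded Borel functions $b$. Apply this to the indicator of the null set where $f$ is not differentiable, and to $|f_k'-f'|^m$. ∎

The next estimate controls the second derivative of a nonlinearity by its first derivative.

**Proposition 4.2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
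$$\Big|\int_Qp\,\Phi''(y)\,\eta\zeta\Big|\le\big(\varepsilon\sup|\Phi'|+C_\varepsilon\|\Phi'(y)\|\big)\|p\|_{\mathbb P}\|\eta\|_{\mathbb W}\|\zeta\|_{\mathbb W}$$
*for all $y\in\mathcal Y_K$, $p\in\mathbb P$, $\eta,\zeta\in\mathbb W$ and $\Phi\in C^2(\mathbb R)$ with bounded derivative.*

*Proof.* We normalize $\sup|\Phi'|$ and the norms of $p,\eta,\zeta$ to one.

**(i) Localization.** Let $\omega_0$ be smooth, radial and radially nondecreasing on $\mathbb R^n$, with $\omega_0(v)=0$ for $|v|\le1$ and $\omega_0(v)=1$ for $|v|\ge2$. For $i\ge1$ put $\omega_i(v):=\omega_0(2^iv)-\omega_0(2^{i-1}v)$. Let $\tilde\varphi_D:=\varphi_D/\sum_{D'}\varphi_{D'}$. Since $\nabla y\ne0$ a.e. by (3.1), the integral equals $\sum_{D,i}I_{D,i}$, where
$$I_{D,i}:=\int\tilde\varphi_D\,p\,\eta\zeta\ \omega_i(\nabla y/\ell_D)\,\Phi''(y).$$

Fix $D$, of size $\ell$, and map it parabolically onto the unit cube. Replace $y$ by $\ell^{-2}y$ and $\Phi$ by $\ell^{-2}\Phi(\ell^2\,\cdot)$. We keep the same symbols until the end of step (iii). Then $I_{D,i}=\ell^{d-2}I_i(\Phi)$, where
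$$I_i(\Phi):=\int\phi\,\omega_i(\nabla y)\,\Phi''(y)$$
and $\phi$ is the transformed product $\tilde\varphi_Dp\eta\zeta$. It has compact support in $(-1,2)^{n+1}$.

On the image $(-4,5)\times(-2,3)^n$ of $D^*$, the functions $\dot y$ and $\nabla^2y$ have bounded parabolic $\alpha$-Hölder norms. The gradient is $(1+\alpha)/2$-Hölder in time with a bounded constant. Put $\delta:=2^{-i}$, $\gamma:=\delta^{\alpha/4}$ and $\Lambda:=\ell^{-\mu}\ge1$. Let $A:=\{|\nabla y|\le C_2\delta\}$ within this box, for a sufficiently large constant $C_2\ge4$. Applying (3.1) to the Whitney cubes that meet $D^*$ gives
$$|A|\le C\Lambda\delta^s,\qquad|A\cap\{|\dot y|\le\gamma\}|\le C\Lambda\delta^{s+\alpha\theta/4}.\tag{4.1}$$
Let $m=5$ if $n=3$. If $n=2$, fix $m<\infty$ with $(2+\alpha\theta/8)(1-1/m)>2$. We claim that, for some $\varepsilon_0>0$,
$$|I_i(\Phi)|\le C\Lambda^{4/d}\,\delta^{\varepsilon_0}\,\big(\|\phi\|_{L^m}+\|\nabla\phi\|_{L^{5/2}}+\|\dot\phi\|_{L^{3/2}}\big).\tag{4.2}$$
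In proving this, we take the last factor to be one.

**(ii) Integration by parts in space.** The field $V_i(v):=\omega_i(v)v/|v|^2$ has derivatives of order $k$ bounded by $C\delta^{-1-k}$. We have
$$I_i(\Phi)=-\int\Phi'(y)\,\nabla\phi\cdot V_i(\nabla y)-\delta^{-2}\int\Phi'(y)\,\phi\,b,\qquad b:=\delta^2\operatorname{div}\big[V_i(\nabla y)\big],\tag{4.3}$$
and $|b|\le C$. This settles the case $i=0$. For $i\ge1$, both integrands vanish outside $A$. The first term is then bounded by
$$C\delta^{-1}|A|^{3/5}\le C\Lambda^{3/5}\delta^{3s/5-1},$$
with a positive exponent of $\delta$. If $n=3$, the second is bounded by $C\delta^{-2}|A|^{4/5}\le C\Lambda^{4/5}\delta^{4s/5-2}$. Since $s>5/2$, this proves (4.2) for $n=3$.

**(iii) Integration by parts in time.** Let $n=2$ and $\tau:=\delta^2/\gamma\le1$. Split $\Phi=\Phi_1+\Phi_2$ with $\Phi_1:=\Phi*\varrho_\tau$. Then
$$|\Phi_1''|\le C/\tau,\qquad|\Phi_2|\le C\tau,\qquad|\Phi_2'|\le2.$$
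Directly from the definition, $|I_i(\Phi_1)|\le C\delta^{-2}\gamma|A|^{1-1/m}$. For $\Phi_2$ we use (4.3), whose first term has already been estimated.

Set $c:=b\,\dot y/\max\{\dot y^2,\gamma^2\}$. Then $|c|\le C/\gamma$, and $b-c\dot y$ is bounded and vanishes outside $A\cap\{|\dot y|\le\gamma\}$. We have
$$\tau^{\alpha/2}\le\gamma^3,\qquad\tau^{(1+\alpha)/2}\le\gamma^3\delta.$$
Over a time interval of length $\tau$, therefore, $\nabla y$ varies by at most $C\gamma^3\delta$, and $b$ and $\dot y$ vary by at most $C\gamma^3$. Hence $c$ varies by at most $C\gamma$. On the support of $\phi$, the average $\bar c(t,x):=\tau^{-1}\int_t^{t+\tau}c(t',x)\,dt'$ thus satisfies
$$|c-\bar c|+\tau|\partial_t\bar c|\le C\gamma\,\mathbf 1_A,\qquad|\bar c|\le C\gamma^{-1}\mathbf 1_A,$$
provided that $C_2$ was chosen large enough. Since $\dot y\,\Phi_2'(y)=\partial_t\Phi_2(y)$,
$$\int\Phi_2'(y)\phi b=\int\Phi_2'(y)\,\phi\,\big[(b-c\dot y)+(c-\bar c)\dot y\big]-\int\Phi_2(y)\,\big(\phi\,\partial_t\bar c+\dot\phi\,\bar c\big).$$
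All remaining contributions to $I_i(\Phi)$ are consequently bounded by
$$C\delta^{-2}\Big(|A\cap\{|\dot y|\le\gamma\}|^{1-1/m}+\gamma|A|^{1-1/m}+\frac\tau\gamma|A|^{1/3}\Big).$$
By (4.1), this is at most
$$C\Lambda\big(\delta^{(2+\alpha\theta/8)(1-1/m)-2}+\delta^{s/3-\alpha/2}\big).$$
Both exponents are positive, which proves (4.2) for $n=2$.

**(iv) Summation.** In the original variables, put
$$
\begin{aligned}
[\eta]_D^2&:=\int_{D^*}\eta^2+\ell^4\big(\dot\eta^2+|\nabla^2\eta|^2\big),\\
\langle p\rangle_D&:=\sup_{D^*}\big(|p|+\ell|\nabla p|\big)+\ell^{2-d/q}\|\dot p\|_{L^q(D^*)}.
\end{aligned}
$$
By (L2) and Hölder's inequality, the last factor in (4.2) is at most $C\ell^{-d}\langle p\rangle_D[\eta]_D[\zeta]_D$. Hence
$$|I_{D,i}|\le C\,2^{-i\varepsilon_0}\,\ell^{-2-4\mu/d}\,\langle p\rangle_D[\eta]_D[\zeta]_D.$$
Each $D^*$ lies in one of three layers of $Q$, on which the following bounds hold.

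| Layer | Bound for $\int\eta^2$ over the layer | Bound for $\langle p\rangle_D$ |
|---|---|---|
| $t<C\ell^2$ | $C\ell^4$ | $C$ |
| $\operatorname{dist}(x,\partial\Omega)<C\ell$ | $C\ell^3$ | $C\ell$ |
| $T-t<C\ell^2$ | $C\ell^2$ | $C\ell^{2-d/q}$ |

The first bound for $\eta$ follows from $\eta(0)=0$ and $\dot\eta\in L^2(Q)$. The second follows from Poincaré's inequality in the layer and the trace inequality for $\nabla\eta$ on surfaces parallel to $\partial\Omega$. The third follows from $\eta\in C([0,T];L^2(\Omega))$. The bounds for $p$ follow from $p\in C^{2-d/q}$ and its boundary and terminal conditions.

By bounded overlap, $\sum_{\ell_D=\ell}\langle p\rangle_D[\eta]_D^2\le C\ell^{4-d/q}$, and likewise for $\zeta$. The Cauchy–Schwarz inequality and (2.1) give
$$\sum_{\ell_D=\ell}|I_{D,i}|\le C\,2^{-i\varepsilon_0}\ell^{\varepsilon_1}.\tag{4.4}$$
Thus, outside a finite set of pairs $(D,i)$ depending only on $K$ and $\varepsilon$, the terms sum to at most $\varepsilon$. By (4.3), each of the finitely many other terms is bounded by $C_{D,i}\|\Phi'(y)\|$. ∎

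For $y\in\mathcal Y_K$ we now define
$$\mathcal S_y:=(L+f'(y))^{-1},\qquad p_y:=(L^*+f'(y))^{-1}(y-y_d),$$
$$\mathcal B_y(p,\eta,\zeta):=\lim_{k\to\infty}\int_Qp\,f_k''(y)\,\eta\zeta,\tag{4.5}$$
and an operator $\mathcal T_y$ on $L^2(Q)$ by
$$(\mathcal T_yh,h'):=(\mathcal S_yh,\mathcal S_yh')-\mathcal B_y(p_y,\mathcal S_yh,\mathcal S_yh').$$
A superscript $k$ denotes the same objects formed with $f_k$.

**Lemma 4.3.** *The limit (4.5) exists. The objects $\mathcal S_y^k$, $p_y^k$, $\mathcal B_y^k$, $\mathcal T_y^k$ converge, uniformly on $\mathcal Y_K$, in the norms of $\mathcal L(L^2(Q),\mathbb W)$, of $\mathbb P$, of trilinear forms on $\mathbb P\times\mathbb W\times\mathbb W$, and of $\mathcal L(L^2(Q))$, respectively. The limits depend continuously on $y\in\mathcal Y_K$, and $\mathcal T_y$ is compact and self-adjoint.*

*Proof.* By (L1) and (L2), the errors in $\mathcal S_y$ and $p_y$ are bounded by $C\|f_k'(y)-f'(y)\|_q$. This tends to zero uniformly by Lemma 4.1. Proposition 4.2 with $\Phi=f_k-f_l$ shows that $\mathcal B^k_y$ is uniformly Cauchy. The convergence of $\mathcal T_y^k$ follows. For fixed $k$, all four objects are continuous in $y\in C(\bar Q)$, and $\mathcal T_y^k$ is compact and self-adjoint. These properties pass to the limit. ∎

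For $g\in\mathcal R$ and $N\in\mathbb N$, let
$$\mathcal A_N:=\{g+v: v\in X^\beta,\ |v|_\beta\le N\}.$$
This set is convex and compact in $C(\bar Q)$, so $L^2$-convergence and uniform convergence agree on it.

**Lemma 4.4.** *There is $K$ with $S(\mathcal A_N)\subset\mathcal Y_K$. The maps $p(w):=p_{S(w)}$ and $\mathcal T(w):=\mathcal T_{S(w)}$ are continuous on $\mathcal A_N$. For $w,w+h\in\mathcal A_N$,*
$$j(w+h)-j(w)=\int_0^1(p(w+\tau h),h)\,d\tau,\qquad p(w+h)-p(w)=\int_0^1\mathcal T(w+\tau h)h\,d\tau.\tag{4.6}$$

*Proof.* By (2.2) and (L3), the functions $S_k(w)$, and hence $f_k(S_k(w))$, are bounded in $X^\beta$, uniformly in $k$ and $w\in\mathcal A_N$. Since
$$S_k(g+v)=L^{-1}\big(g+v-f_k(S_k(g+v))\big),$$
all these states lie in one set $\mathcal Y_K$. So do their uniform limits $S(w)$. For the smooth nonlinearity $f_k$, (4.6) expresses the classical formulas for the gradient and the Hessian, see [21, Ch. 5]. Lemma 4.3 gives the continuity and permits passage to the limit. ∎

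An arbitrary small perturbation of the control can make the state flat, so Lemma 4.4 does not cover a full neighborhood. The next theorem closes this gap.

**Theorem 4.5.** *Let $w\in\mathcal R$. If $h$ stays in a bounded subset of $\mathbb U$ and $\|h\|\to0$, then*
$$j(w+h)=j(w)+(p(w),h)+\tfrac12(\mathcal T(w)h,h)+o(\|h\|^2).\tag{4.7}$$
*If $g\in\mathcal R$, this applies to $w=\bar u+g$ for every local minimizer and every stationary control $\bar u$.*

*Proof.* The last assertion follows from Lemma 2.4 and (3.2). Put $y:=S(w)$, $p:=p(w)$, $\eta:=S(w+h)-y$ and
$$\mathfrak r(\eta):=f(y+\eta)-f(y)-f'(y)\eta.$$
By (L1), $\|\eta\|_{\mathbb W}\le C\|h\|$. The quotient $\mathfrak r(\eta)/\eta$, set to zero where $\eta=0$, is bounded and tends to zero in measure by Lemma 4.1. Hence $\|\mathfrak r(\eta)\|\le\|\mathfrak r(\eta)/\eta\|_4\|\eta\|_4=o(\|h\|)$, and
$$\eta=\mathcal S_y(h-\mathfrak r(\eta))=\mathcal S_yh+o(\|h\|)\quad\text{in }\mathbb W.$$
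Moreover, $j(w+h)-j(w)=(p,h)-(p,\mathfrak r(\eta))+\frac12\|\eta\|^2$. It therefore suffices to prove
$$(p,\mathfrak r(\eta))=\tfrac12\mathcal B_y(p,\eta,\eta)+o(\|\eta\|_{\mathbb W}^2).\tag{4.8}$$

Fix $\Lambda>0$, and let $\psi\in\mathbb W$ minimize the convex functional
$$\tfrac12\|L\psi\|^2+\Lambda\|\psi-\eta\|_1.$$
Comparison with $\eta$ gives
$$\|\psi\|_{\mathbb W}\le\|\eta\|_{\mathbb W},\qquad\|\psi-\eta\|_1\le\|\eta\|_{\mathbb W}^2/(2\Lambda).\tag{4.9}$$
The optimality condition states that $L\psi=(L^*)^{-1}v$ for some $v$ with $|v|\le\Lambda$. Thus $L\psi\in X^\beta$ and $|L\psi|_\beta\le C\Lambda$. As $w\in\mathcal R$, the functions
$$y+\tau\psi=L^{-1}\big(w-f(y)+\tau L\psi\big),\qquad0\le\tau\le1,$$
belong to a set $\mathcal Y_K$ which is independent of $\eta$. Further, $\psi$ is bounded in $C^{2+\beta}$, so $\psi\to0$ uniformly as $\eta\to0$ in $\mathbb W$. Taylor's formula for $f_k$ and Lemmas 4.1 and 4.3 yield
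$$(p,\mathfrak r(\psi))=\int_0^1(1-\tau)\,\mathcal B_{y+\tau\psi}(p,\psi,\psi)\,d\tau=\tfrac12\mathcal B_y(p,\psi,\psi)+o(\|\eta\|_{\mathbb W}^2).$$

It remains to replace $\psi$ by $\eta$. By (4.9),
$$|(p,\mathfrak r(\eta)-\mathfrak r(\psi))|\le C\|\eta\|_{\mathbb W}^2/\Lambda,$$
with $C$ independent of $\Lambda$. Also,
$$\|\eta-\psi\|\le\|\eta-\psi\|_1^{1/3}\|\eta-\psi\|_4^{2/3}=o(\|\eta\|_{\mathbb W}).$$
So $\mathcal B_y^k(p,\eta-\psi,\eta+\psi)=o(\|\eta\|_{\mathbb W}^2)$ for each $k$. By norm convergence, the same holds for $\mathcal B_y$. The upper limit of the error in (4.8), divided by $\|\eta\|^2_{\mathbb W}$, is thus at most $C/\Lambda$. Let $\Lambda\to\infty$. ∎

**Remark 4.6.** By (4.3) and (4.4), $\mathcal B_y$ is an absolutely convergent series of integrals which involve only $f'$. Suppose that $f$ is piecewise $C^2$ with finitely many kinks $\lambda$, and that $(\dot y,\nabla y)\ne0$ on the corresponding level sets. For $\eta\in C_c^\infty(Q)$, the coarea formula then gives
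$$\mathcal B_y(p,\eta,\eta)=\int_Qpf''(y)\eta^2+\sum_\lambda\big(f_+'(\lambda)-f_-'(\lambda)\big)\int_{\{y=\lambda\}}\frac{p\,\eta^2}{|(\dot y,\nabla y)|}\,d\mathcal H^n.$$
The sign condition in [2, Assumption 4.6] gives the surface terms the favorable sign. Here they are retained, whatever their sign.

## 5. Second-order sufficient optimality conditions

For $w\in\mathcal R$ put
$$\mathcal F(w):=w-\mathsf P(-p(w)/\nu).$$
Let $g\in\mathcal R$. By Lemmas 2.4, 4.1 and 4.4, a control $u$ is stationary if and only if $u\in X^\beta$ and $\mathcal F(u+g)=g$. By Theorem 4.5, every local minimizer is stationary.

For $y\in\mathcal Y_K$ and $v:=-p_y/\nu$, define
$$\mathcal C_y:=\{h\in L^2(Q):\ h=0\text{ where }v\notin[u_a,u_b],\ \ h\ge0\text{ where }v=u_a,\ \ h\le0\text{ where }v=u_b\}.$$
At a stationary control this is the usual critical cone. Without constraints it equals $L^2(Q)$. The Lipschitz map $\mathsf P:L^2(Q)\to L^2(Q)$ is directionally differentiable at $v$, and its derivative is the projection $\mathsf P_{\mathcal C_y}$ onto this cone. We set
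$$H_y(h):=h-\mathsf P_{\mathcal C_y}(-\mathcal T_yh/\nu).$$
We call $y$, and any control or right-hand side with state $y$, *degenerate* if $H_y(h)=0$ for some $h\ne0$.

**Lemma 5.1.** *Let $w,w_i\in\mathcal A_N$, $y=S(w)$, $\tau_i\searrow0$ and $h_i:=(w_i-w)/\tau_i\rightharpoonup h$ in $L^2(Q)$. Then*
$$\frac{\mathcal F(w_i)-\mathcal F(w)}{\tau_i}-h_i\to H_y(h)-h\quad\text{in }L^2(Q).\tag{5.1}$$
*If $y$ is nondegenerate, then*
$$\|w'-w\|\le C\|\mathcal F(w')-\mathcal F(w)\|\qquad\text{for all }w'\in\mathcal A_N\text{ near }w.\tag{5.2}$$

*Proof.* By (4.6) and compactness of $\mathcal T_y$, we have $(p(w_i)-p(w))/\tau_i\to\mathcal T_yh$ strongly. This implies (5.1). If (5.2) fails, there is a sequence as in the statement with $\|h_i\|=1$ for which the quotient in (5.1) tends to zero. Then $h_i$ converges strongly, so $\|h\|=1$ and $H_y(h)=0$. ∎

Choose a complete orthogonal system $\{e_i\}\subset C_c^\infty(Q)$ in $L^2(Q)$ with $\sum|e_i|_\beta<\infty$. Let
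$$\Xi_0:=\sum_i\lambda_ie_i,$$
where the $\lambda_i$ are uniformly distributed in $[-1,1]$ and independent of each other and of $G$. The following is a Lipschitz version of the finite-dimensional reduction in [19].

**Proposition 5.2.** *The set of $g\in\mathcal R$ for which (P) has a degenerate stationary control is universally measurable. For each $g\in\mathcal R$, the source $g+\Xi_0$ lies in this set with probability zero.*

*Proof.* Since $\mathcal T_y$ is compact, $y$ is degenerate exactly when $\inf_{\|h\|=1}\|H_y(h)\|=0$. The infimum can be taken over a countable dense set. For fixed $h$, the map $y\mapsto H_y(h)$ is a pointwise limit of continuous difference quotients. Hence the degenerate states form a Borel subset of $\mathcal Y_K$. Its image in $C(\bar Q)$ under the continuous map
$$y\mapsto Ly+f(y)-\mathsf P(-p_y/\nu)$$
is analytic, and thus universally measurable. The set in question is the intersection of $\mathcal R$ with the union of these images over $K$.

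Now fix $g\in\mathcal R$ and $N$. It suffices to show that, almost surely, $g+\Xi_0$ is not the image under $\mathcal F$ of a degenerate $w\in\mathcal A_N$. Let $\Pi$ be the orthogonal projection onto $E:=\operatorname{span}\{e_1,\dots,e_k\}$, and $\Pi^\perp:=I-\Pi$. Since $\mathcal T(\mathcal A_N)$ is a compact set of compact operators, we can fix $k$ such that $\|\mathcal T(w)\Pi^\perp\|\le\nu/2$ on $\mathcal A_N$.

If $w,w'\in\mathcal A_N$ satisfy $\Pi^\perp\mathcal F(w)=\Pi^\perp\mathcal F(w')$, then (4.6) gives
$$\|\Pi^\perp(w-w')\|\le\tfrac1\nu\|p(w)-p(w')\|\le\tfrac12\|\Pi^\perp(w-w')\|+C\|\Pi(w-w')\|.$$
Thus $\|w-w'\|\le C\|\Pi(w-w')\|$. In the same way, for $y\in S(\mathcal A_N)$,
$$\Pi^\perp H_y(h)=\Pi^\perp H_y(h')\quad\Longrightarrow\quad\|h-h'\|\le C\|\Pi(h-h')\|.\tag{5.3}$$

Fix $v\in E^\perp$. By the above, $\Pi$ maps $\{w\in\mathcal A_N:\Pi^\perp\mathcal F(w)=v\}$ bijectively onto a compact set $A\subset E$, with a Lipschitz inverse $U$. We extend $\Gamma:=\Pi\circ\mathcal F\circ U$ to a Lipschitz map from $E$ to $E$.

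Almost every $\xi\in A$ is a density point of $A$ at which $\Gamma$ is differentiable. Suppose that, at such a point, $y=S(U(\xi))$ is degenerate, with $H_y(h)=0$ and $h\ne0$. By (5.3), $\Pi h\ne0$. Since $\xi$ is a density point, there are $\xi_i\in A$ and $\tau_i\searrow0$ with $(\xi_i-\xi)/\tau_i\to\Pi h$. Along a subsequence, $(U(\xi_i)-U(\xi))/\tau_i$ converges weakly to some $h'$ with $\Pi h'=\Pi h$. From (5.1) we obtain
$$H_y(h')=\Gamma'(\xi)\Pi h\in E.$$
Now (5.3) yields $h'=h$, and so $\Gamma'(\xi)\Pi h=0$.

The Jacobian of $\Gamma$ therefore vanishes a.e. on the set of $\xi\in A$ with degenerate $U(\xi)$. By the area formula [9, Sec. 3.3], the image of this set is a null set in $E$. Conditionally on $(\lambda_i)_{i>k}$, the vector $v=\Pi^\perp(g+\Xi_0)$ is fixed, and $\Pi(g+\Xi_0)$ is uniformly distributed in a box of $E$. Fubini's theorem completes the proof. ∎

For $g\in\mathcal R$ and a stationary control $\bar u$ with state $\bar y$ and adjoint state $\bar p$, we write
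$$J_g''(\bar u)h^2:=\nu\|h\|^2+(\mathcal T_{\bar y}h,h)=\nu\|h\|^2+\|\eta\|^2-\lim_{k\to\infty}\int_Q\bar p\,f_k''(\bar y)\,\eta^2,\qquad\eta=\mathcal S_{\bar y}h.$$

We can now state the main result.

**Theorem 5.3.** *Let the data other than $g$ be fixed as in Assumption 2.1. There is a prevalent set $\mathcal G\subset X^\alpha$, contained in $\mathcal R$, such that the following holds for every $g\in\mathcal G$.*

1. *Problem (P) has finitely many stationary controls. They include all local minimizers, and the expansion (4.7) holds at each of them.*
2. *Problem (P) has exactly one global minimizer.*
3. *For every stationary control $\bar u$, the following are equivalent.*

   *(a) $\bar u$ is locally optimal.*

   *(b) $J_g''(\bar u)h^2\ge0$ for all $h\in\mathcal C_{\bar y}$.*

   *(c) There is $c>0$ with $J_g''(\bar u)h^2\ge c\|h\|^2$ for all $h\in\mathcal C_{\bar y}$.*

   *(d) For every bounded set $\mathcal U\subset\mathbb U$ there are $c,\varepsilon>0$ such that*
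   $$J_g(u)\ge J_g(\bar u)+c\|u-\bar u\|^2\qquad\text{for all }u\in\mathcal U\cap U_{ad}\text{ with }\|u-\bar u\|\le\varepsilon.$$

*Proof.* Let $\operatorname{val}(g)$ be the minimal value of (P). By (2.2), $\sqrt{\operatorname{val}}$ is Lipschitz continuous with respect to the $L^2$-norm. Let $\mathcal G$ consist of those $g\in\mathcal R$ for which no stationary control is degenerate and, for every $i$, the function $\tau\mapsto\operatorname{val}(g+\tau e_i)$ is differentiable at zero.

The last condition defines a Borel set. It holds almost surely at $g+\Xi_0$, because a locally Lipschitz function of $\lambda_i$ is differentiable a.e. By Theorem 3.2, (3.2), Proposition 5.2 and Fubini's theorem,
$$\Pr(g+LG+\Xi_0\in\mathcal G)=1\qquad\forall g\in X^\alpha.$$
Hence $\mathcal G$ is prevalent. Let $g\in\mathcal G$.

1. Stationary states are uniformly bounded by Lemma 2.4, and so are the coefficients $\chi=f'(y)$. By (L1) and (L2), the stationary controls are bounded in $X^\beta$. For large $N$ they therefore correspond to the compact set $\{w\in\mathcal A_N:\mathcal F(w)=g\}$. By (5.2) this set is discrete, hence finite. The other assertions were shown above.

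2. If $\bar u$ is a global minimizer, then $\operatorname{val}(g+\tau e_i)\le J_{g+\tau e_i}(\bar u)$, with equality at $\tau=0$. By (4.7), the derivative of the left-hand side at zero equals $(\bar p,e_i)$. Thus all global minimizers have the same adjoint state, and they coincide by (2.3).

3. Write $\mathcal T=\mathcal T_{\bar y}$ and $\mathcal C=\mathcal C_{\bar y}$.

(a)⇒(b). For $h\in\mathcal C$, let $\hat h_k$ be its truncation at $\pm k$, and put $h_k:=k(\mathsf P(\bar u+\hat h_k/k)-\bar u)$. Then $h_k$ is bounded, $(\bar p+\nu\bar u)h_k=0$, and $\bar u+\tau h_k\in U_{ad}$ for $0\le\tau\le1/k$. By (4.7), $J_g''(\bar u)h_k^2\ge0$. Since $h_k\to h$ in $L^2(Q)$, (b) follows.

(b)⇒(c). Otherwise there are unit vectors $h_i\in\mathcal C$ with $h_i\rightharpoonup h\in\mathcal C$ and $J_g''(\bar u)h_i^2\to0$. Compactness gives $\nu+(\mathcal Th,h)=0$. Hence $h\ne0$ and $J_g''(\bar u)h^2\le0$. By (b), $h$ minimizes this form on $\mathcal C$, so
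$$(\nu h+\mathcal Th,\,h'-h)\ge0\qquad\forall h'\in\mathcal C.$$
This means $H_{\bar y}(h)=0$, contradicting nondegeneracy.

(c)⇒(d). Otherwise there are $u_i\in\mathcal U\cap U_{ad}$ with $\sigma_i:=\|u_i-\bar u\|\to0$ and $J_g(u_i)<J_g(\bar u)+\sigma_i^2/i$. We may assume $h_i:=(u_i-\bar u)/\sigma_i\rightharpoonup h$. By (4.7),
$$\sigma_i^{-1}(\bar p+\nu\bar u,h_i)+\tfrac12\big(\nu+(\mathcal Th_i,h_i)\big)\le o(1).$$
Since $(\bar p+\nu\bar u)h_i\ge0$ a.e., it follows that $(\bar p+\nu\bar u)h=0$ a.e. The sign conditions at the bounds pass to the weak limit, so $h\in\mathcal C$. Moreover, $\nu+(\mathcal Th,h)\le0$. Thus $h\ne0$ and $J_g''(\bar u)h^2\le0$, contradicting (c).

(d)⇒(a) is immediate. ∎

For these sources, a standard method of smooth optimization applies to (P) without any regularization of $f$.

**Corollary 5.4.** *Let $g\in\mathcal G$. For every sufficiently small $\tau>0$, the iteration*
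$$u_0:=0,\qquad u_{k+1}:=\mathsf P\big(u_k-\tau(\nu u_k+p_k)\big),\qquad p_k:=p(u_k+g),$$
*is well defined. There are a stationary control $\bar u$ and $\kappa\in(0,1)$ with $\|u_k-\bar u\|\le C\kappa^k$.*

*Proof.* We follow the error bound argument of Luo and Tseng [16]. By the estimate (2.4), there is $N_0$ such that $\|p(u+g)\|_\infty\le\nu N_0$ whenever $u\in X^\beta$ and $J_g(u)\le J_g(0)$. By (L1) and (L2), there is $N$ such that $|p(u+g)|_\beta\le\nu N$ if, in addition, $\|u\|_\infty\le N_0$. Let
$$\tau\le\big(\nu+\max_{\mathcal A_N}\|\mathcal T\|\big)^{-1},\qquad\delta_k:=\|u_{k+1}-u_k\|.$$
The projection $\mathsf P$ increases neither $\|\cdot\|_\infty$ nor $|\cdot|_\beta$. Induction and (4.6) therefore give
$$\|u_k\|_\infty\le N_0,\qquad u_k+g\in\mathcal A_N,\qquad J_g(u_{k+1})\le J_g(u_k)-\delta_k^2/(2\tau).$$
Hence $\delta_k\to0$, and every cluster point is stationary. There are finitely many stationary controls, so the precompact sequence $u_k$ converges to one of them, $\bar u$.

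Since $\tau\nu\le1$, we have $|u_k-\mathsf P(-p_k/\nu)|\le|u_{k+1}-u_k|/(\tau\nu)$ pointwise. Thus (5.2) gives $\|u_k-\bar u\|\le C\delta_k$ for large $k$. By (4.6) and the variational inequality of the projection,
$$
\begin{aligned}
0\le J_g(u_{k+1})-J_g(\bar u)&\le(\nu u_k+p_k,\,u_{k+1}-\bar u)+C\delta_k^2\\
&\le C\delta_k^2\le C\big(J_g(u_k)-J_g(u_{k+1})\big).
\end{aligned}
$$
So $J_g(u_k)-J_g(\bar u)$ decays geometrically, and with it $\delta_k$ and $\|u_k-\bar u\|$. ∎

**Remark 5.5.** Assertion (d) contains the growth estimate of [2, Thm. 4.13]. For $g\in\mathcal G$ it holds at every local minimizer, without the assumptions on the kinks, the adjoint state and the Hessian made there. On the other hand, [2] admits more general operators, domains and objectives, and applies to individually prescribed data. Theorem 5.3 makes no assertion about a prescribed source such as $g=0$.

## 6. A concrete setting with smooth data

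We finally show that Theorem 4.5 has no counterpart in which only the target is perturbed, or in which the source is perturbed smoothly. Below, $C^2(\bar Q)$ is the ordinary space of twice continuously differentiable functions of $(t,x)$.

**Proposition 6.1.** *Let $f(y)=y^+:=\max\{0,y\}$ and $U_{ad}=\mathbb U$. There is an open set of pairs $(y_d,g)$ in $L^\infty(Q)\times C^2(\bar Q)$, containing a pair of functions in $C_c^\infty(Q)$, with the following property. The state of every global minimizer vanishes on a fixed ball, and $J_g$ is not Gâteaux differentiable at any global minimizer.*

*Proof.* Note that Lemma 2.4 uses only the boundedness of $g$. Let $B_0\Subset Q$ be a Euclidean ball in $\mathbb R^{n+1}$. Take $p^0\in C_c^\infty(Q)$ with $p^0\le0$ and $p^0=-2$ on $B_0$, and put
$$g^0:=p^0/\nu,\qquad y_d^0:=-L^*p^0-p^0/2.$$
In terms of the state, and up to a constant, the objective is
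$$\tfrac12\|y\|^2+\tfrac\nu2\|Ly+y^+\|^2-(y_d,y)-\nu(g,Ly+y^+).$$
For $(y_d^0,g^0)$, the last two terms add up to $\frac12\int|p^0||y|$. Let $(y_d,g)$ be $\varepsilon$-close to this pair, and let $u$ be a global minimizer with state $y$. Comparison with the zero state gives $\|y\|\le C\varepsilon$. For small $\varepsilon$ we also have
$$\Psi(\lambda):=-(y_d+\nu L^*g)\lambda-\nu g\lambda^+\ge|\lambda|/2\qquad\text{a.e. in }B_0,\ \ \forall\lambda\in\mathbb R.$$

We use a local energy argument in the spirit of [1]. Let $B_k$ be the concentric ball whose radius is $(1+2^{-k})/2$ times that of $B_0$, and put $a_k:=\|y\|_{L^2(B_k)}$. Take $\phi\in C_c^\infty(B_k)$ with $0\le\phi\le1$, $\phi=1$ on $B_{k+1}$, and $|\nabla\phi|^2+|\nabla^2\phi|+|\dot\phi|\le C4^k$. Put $A:=L+\mathbf 1_{\{y>0\}}$.

The variations $(1+\tau\phi^4)y$ preserve the sign of $y$ for small $|\tau|$. They are states of bounded controls, by Lemma 2.4 and (L3). Differentiating the objective at $\tau=0$ gives
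$$\nu\big(Ay,A(\phi^4y)\big)+\tfrac12\int\phi^4|y|\le0.$$
We have $A(\phi^2y)=\phi^2Ay+r_1$ and $A(\phi^4y)=\phi^2(\phi^2Ay+r_2)$, where
$$\|r_1\|+\|r_2\|\le C\big(2^k\|\phi\nabla y\|+4^ka_k\big).$$
Testing $Ay$ with $\phi^2y$ gives $\|\phi\nabla y\|^2\le2\|\phi^2Ay\|\,a_k+C4^ka_k^2$. Young's inequality and (L1) now yield
$$\|\phi^2y\|_{\mathbb W}^2+\int\phi^4|y|\le C\,16^ka_k^2.$$
Consequently,
$$a_{k+1}\le\|\phi^4y\|_1^{1/3}\|\phi^2y\|_4^{2/3}\le C\,8^ka_k^{4/3}.$$
If $\varepsilon$ is small, induction gives $a_k\le8^{-3k}a_0$, as in De Giorgi's iteration [12, Lem. 7.1]. Thus $y=0$ on the ball $B$ of half the radius of $B_0$.

For $0\ne\zeta\in C_c^\infty(B)$ put $h:=L\zeta+\zeta^+$. For $\tau>0$ the state of $u+\tau h$ is $y+\tau\zeta$, and
$$J_g(u+\tau h)-J_g(u)\ge\tau\int\Psi(\zeta)\ge\tfrac\tau2\|\zeta\|_1.$$
A Gâteaux derivative at an unconstrained minimizer would vanish, so none exists. ∎

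Whether Theorem 5.3 extends to parabolic Hölder exponents between one and two is left open.
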